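# Learning to Reject with a Fixed Predictor: A Short Proof of the Sharp Consistency Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $H$-consistency bound of Mohri, Andor, Choi and Collins (2023) for learning to reject with a fixed predictor. We show that their constant is too small for some parameter values, including a pair used in their experiments, so the theorem is false as printed. We then give a short, self-contained proof of the square-root bound, under the same hypotheses and with the optimal constant. This proves the printed theorem for every choice of parameters at which it is true, and corrects it for all others. The proof uses one change of variable and one comparison rejector. The same comparison shows that the printed constant is always valid when the excess rejection loss is at most twice the rejection cost.

## 1 Introduction

When a predictor is too expensive to retrain, one can still train a *rejector* to decide which of its outputs to withhold. The optimal rule goes back to Chow (1970): reject when the probability of error exceeds the cost of rejection. Since the rejection loss is discontinuous, a rejector is usually trained with a convex surrogate. How much rejection loss can remain when the surrogate loss is nearly minimal?

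Zhang (2004) and Bartlett, Jordan and McAuliffe (2006) answered the analogous question for binary classification. Steinwart (2007) and Scott (2010) extended the theory to unequal costs, and Awasthi, Mao, Mohri and Zhong (2022) to restricted hypothesis sets, under the name of *$H$-consistency bounds*. To apply these results, one typically computes the conditional excess risks of both losses, called *calibration gaps*, and then looks for a convex function relating them.

Mohri, Andor, Choi and Collins (2023) followed this route for an exponential surrogate adapted from Cortes, DeSalvo and Mohri (2016). Their main theorem bounds the excess rejection loss by an explicit multiple of the square root of the excess surrogate loss. The argument combines a theorem of Awasthi et al., a lemma of Steinwart, two calibration gap formulas, a reduction to the score zero, and a refinement of Bernoulli's inequality. The later two-stage bounds of Mao, Mohri and Zhong (2024) concern a different surrogate.

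However, the Bernoulli-type inequality is applied outside its range, and the resulting statement is false. We know of no earlier correction. We prove the bound with the best possible constant, using none of the results just listed. Instead, we change the given rejector on the inputs where it decides wrongly and measure how much surrogate loss this saves.

The ingredients have classical origins. The observation that, for a calibrated convex loss, a score of the wrong sign is no better than zero appears in Bartlett et al. (2006) and Scott (2010), and is also used by Mohri et al. Our change of variable is, up to an affine map, the canonical link (see Reid and Williamson, 2010). Our two remainder estimates are modeled on the usual proofs of Bennett's and Bernstein's inequalities (Boucheron, Lugosi and Massart, 2013, Chapter 2). All that we need is proved below.

Section 2 defines the losses. Section 3 states the counterexample and the bounds, and Appendix A contains the proofs. The whole proof of the main theorem is in Appendix A.2.

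## 2 Learning problem

Let $(x,a)$ be drawn from a distribution on $\mathcal X\times\{-1,+1\}$, where $a=-1$ means that the fixed predictor is wrong on $x$. A rejector is a measurable function $r\colon\mathcal X\to\mathbb R$, and it accepts $x$ when $r(x)>0$. For a cost $c\in(0,1)$ and parameters $\alpha,\beta>0$, the *rejection loss* and the *surrogate loss* are
$$
\ell_2(r,x,a)=\mathbb I_{a=-1}\,\mathbb I_{r(x)>0}+c\,\mathbb I_{r(x)\le0},
\qquad
\ell_1(r,x,a)=e^{\frac\alpha2[r(x)-a]}+c\,e^{-\beta r(x)}.
$$
We write $R_i(r)=\mathbb E[\ell_i(r,x,a)]$ for the risks and $\mathcal E_i(r)=R_i(r)-\inf_{r'}R_i(r')$ for the excess risks, where the infimum is over all rejectors. Set
$$
D=e^{\alpha/2}-e^{-\alpha/2},\qquad I=c\,e^{\alpha/2}+(1-c)\,e^{-\alpha/2},\qquad k=\frac{2\beta}{\alpha}.
$$
Throughout, we make the same assumption as Mohri et al., whose notation for $I$ is $\bar I_c$:
$$
ck=I. \tag{1}
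$$

## 3 $H$-consistency bound

### 3.1 The printed guarantee

The main theorem of Mohri et al. (2023, Section 5.4) asserts that, under (1), every distribution and every rejector satisfy
$$
\mathcal E_2(r)\le K\sqrt{\mathcal E_1(r)},\qquad K=\frac2D\sqrt{\frac{(c+I)I}{c}}. \tag{2}
$$

**Proposition 1.** *For $\alpha=\ln16$, $\beta=4\alpha$ and $c=1/17$, condition (1) holds, but (2) fails for a one-point distribution and a constant rejector.*

The error lies in their Appendix A.3. There, the inequality $(1+s)^p\le1+ps+p(p-1)s^2/4$ is proved for $s,p\in(0,1)$, and then used for $s$ as large as $(1-c)D/I$. In Proposition 1, this value is $15/2$.

### 3.2 Bound

Our main result keeps the hypotheses and the form of (2).

**Theorem 2.** *Assume (1), and let*
$$
\delta=e^{\alpha/2}+c-(I+c)\left(\frac{e^{\alpha/2}}{I}\right)^{\frac{I}{I+c}}.
$$
*Then $\delta>0$, and every distribution and every rejector satisfy*
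$$
\mathcal E_2(r)\le K_*\sqrt{\mathcal E_1(r)},\qquad K_*=\frac{1-c}{\sqrt\delta}.
$$
*For no choice of the parameters can $K_*$ be replaced by a smaller constant.*

Thus the printed theorem is true for given parameters exactly when $K_*\le K$, and in that case it follows from Theorem 2.

The constant comes from the worst case, in which the predictor is always wrong and the rejector accepts with a score just above zero. The two excess risks are then $1-c$ and, in the limit, $\delta$. The proof takes the best score for this case and rescales it for every other input.

### 3.3 Comparison of the constants

A second choice of comparison rejector shows where the printed constant can be kept.

**Proposition 3.** *Assume (1). Every distribution and every rejector satisfy*
$$
\mathcal E_2(r)\le K\sqrt{\left(\frac12+\frac{D\,\mathcal E_2(r)}{4I}\right)\mathcal E_1(r)}.
$$
*In particular, (2) holds whenever $\mathcal E_2(r)\le 2I/D=2c+2/(e^\alpha-1)$.*

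Rejecting every input has risk $c$. Hence (2) is valid, for all parameters, for any rejector at least as good as that baseline.

Moreover, $\mathcal E_2(r)\le\max\{c,1-c\}$ by (3) below. So (2) is valid for all rejectors when $(1-c)D\le2I$, for instance when $c\ge1/3$ or $\alpha\le\ln3$.

Outside this range, the correction can be substantial. For the values $\alpha=4$ and $c=0.07$ used in the experiments of Mohri et al., $K\approx0.706$ while $K_*\approx0.925$. In general $K_*/K$ is unbounded (Appendix A.3), so no absolute constant in place of the factor $2$ repairs (2).

## 4 Conclusion

We proved the square-root consistency bound for the surrogate rejection loss by a direct comparison of two rejectors, and obtained its optimal constant. The constant printed by Mohri et al. must be increased for some parameters. Their qualitative conclusion stands: under (1), an excess surrogate loss of $\epsilon$ guarantees an excess rejection loss of $O(\sqrt\epsilon)$.

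## A $H$-consistency bound proof

### A.1 Counterexample

**Proof of Proposition 1.** Here $D=15/4$, $k=8$, $I=8/17=ck$ and $K^2=512/425$. Take a single input, with $a=-1$. In terms of $v=e^{\alpha r/2}$, the inequality of arithmetic and geometric means gives
$$
R_1(r)=8\cdot\frac v2+\frac{v^{-8}}{17}\ \ge\ \frac92\left(\frac2{17}\right)^{1/9}>\frac{27}8,
$$
since $(3/4)^9<1/10<2/17$. Therefore $\mathcal E_1(0)<\frac{69}{17}-\frac{27}8=\frac{93}{136}$. By continuity, $\mathcal E_1(r)<\frac{93}{136}$ for a small constant $r>0$. This rejector accepts, so $\mathcal E_2(r)=16/17$, and
$$
K^2\,\mathcal E_1(r)<\frac{5952}{7225}<\frac{6400}{7225}=\mathcal E_2(r)^2. \qquad\blacksquare
$$

### A.2 Main bound

**Proof of Theorem 2.** Let $u(x)=\mathbb P(a=-1\mid x)-c\in[-c,1-c]$. The conditional rejection risk is $c+u\,\mathbb I_{r>0}$, which is minimized by the rejector $-u$. Hence
$$
\mathcal E_2(r)=\mathbb E\big[\mathbb I_A\,|u|\big],\qquad A=\{r>0,\ u>0\}\cup\{r\le0,\ u<0\}. \tag{3}
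$$

*Change of variable.* Describe a rejector by $z=1-e^{\alpha r/2}$, which ranges over $(-\infty,1)$. Since $\mathbb E[e^{-\alpha a/2}\mid x]=I+Du$, the conditional surrogate risk is
$$
(I+Du)(1-z)+c(1-z)^{-k}=(I+c+Du)+\phi(z)-Duz, \tag{4}
$$
where $\phi(z)=c(1-z)^{-k}-c-Iz$. By (1), $\phi(0)=\phi'(0)=0$, so Taylor's formula reads $\phi(z)=z^2\int_0^1(1-s)\,\phi''(sz)\,ds$. As $\phi''(z)=I(k+1)(1-z)^{-k-2}$ is positive and increasing, this gives
$$
\phi\ge0,\qquad\text{and}\qquad\phi(\lambda t)\le\lambda^2\phi(t)\quad\text{for all }\lambda\in(-\infty,1],\ t\in[0,1). \tag{5}
$$

*Comparison.* On $A$ we have $uz\le0$, and so $\phi(z)-Duz\ge0$. Let $w$ be a measurable function with values in a compact subset of $(-\infty,1)$, and let $r'$ be the rejector obtained by replacing $z$ with $w$ on $A$. Since $\mathcal E_1(r)\ge R_1(r)-R_1(r')$, (4) yields
$$
\mathcal E_1(r)\ge\mathbb E\big[\mathbb I_A\,\big(Duw-\phi(w)\big)\big]. \tag{6}
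$$
(If $R_1(r)=\infty$, then (6) is trivial.)

*Choice of $w$.* The strictly concave function
$$
g(t)=(1-c)Dt-\phi(t)=e^{\alpha/2}t+c-c(1-t)^{-k}
$$
attains its maximum at the point $\tau\in(0,1)$ with $(1-\tau)^{k+1}=Ie^{-\alpha/2}$. Substituting gives $g(\tau)=\delta$, so $\delta>g(0)=0$. Put $\lambda=u/(1-c)\le1$ and $w=\lambda\tau$. By (5), $Duw-\phi(w)\ge\lambda^2g(\tau)=\lambda^2\delta$. Then (6), the Cauchy–Schwarz inequality and (3) give
$$
\mathcal E_1(r)\ \ge\ \frac{\delta}{(1-c)^2}\,\mathbb E\big[\mathbb I_A\,u^2\big]\ \ge\ \frac{\delta}{(1-c)^2}\,\mathcal E_2(r)^2 .
$$

*Optimality.* Let $a=-1$ almost surely, and let $r$ be a positive constant. Then $\mathcal E_2(r)=1-c$, while (4) gives $\mathcal E_1(r)=\delta-g(z)\to\delta$ as $r\downarrow0$. $\blacksquare$

### A.3 The printed constant

**Proof of Proposition 3.** Let $V=I(k+1)$ and $b=(k+1)/2$, so that $K^2=4V/D^2$. Since $I>c$, both $k$ and $b$ exceed $1$.

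The binomial series of $\phi$ begins with $Vz^2/2$. For $n\ge2$, its coefficients are positive, and the coefficient of $z^{n+1}$ is that of $z^n$ times $(k+n)/(n+1)\le b$. Put $y=D\,\mathcal E_2(r)$ and $t=y/(V+by)\in[0,1/b)$. Summing a geometric series gives
$$
\phi(\pm t)\le\frac{Vt^2}{2(1-bt)}=\frac{yt}2 .
$$
Now take $w=t\operatorname{sign}(u)$ in (6). By (3),
$$
\mathcal E_1(r)\ \ge\ yt-\frac{yt}2=\frac{y^2}{2(V+by)}=\frac{\mathcal E_2(r)^2}{K^2\left(\frac12+\frac{y}{4I}\right)}. \qquad\blacksquare
$$

**The ratio $K_*/K$ is unbounded.** Take $c=e^{-\alpha}$ and write $m=e^{\alpha/2}$. Then $1/m\le I\le2/m$ and $m\le k\le2m$, so $V\le6$ and $K^2\le24/D^2$. Since $\phi\ge0$,
$$
\delta=g(\tau)\le m\tau\le-m\ln(1-\tau)=\frac{m\ln(m/I)}{k+1}\le\alpha .
$$
Therefore $(K_*/K)^2\ge(1-c)^2D^2/(24\alpha)$, which tends to infinity with $\alpha$. $\blacksquare$
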